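# Randomised Control of Probabilistic Real-Time Games with Unobservable Clocks over a Bounded Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the control of probabilistic real-time systems whose clocks are hidden from the controller and whose uncontrollable events, some of them silent, are timed by a fully informed adversary. The aim is to reach a goal within a horizon that bounds both the elapsed time and the number of transitions. We show that the supremum of the probabilities that a randomised controller can guarantee is rational and exactly computable, with no limit on the controller's clocks, memory or precision. Comparing it with a threshold is EXPTIME-complete when the transition bound is in unary, and ε-optimal controllers can be synthesised. For deterministic controllers, in contrast, the value cannot even be approximated, already with four clocks, three time units and seven transitions. The positive result comes from a general theorem on finite-length games in which both players choose real numbers, the rules depend only on their order, and the adversary sees all past moves. The controller's value in such a game equals that of a finite game, which records the order of the numbers together with a ranking of the gaps between them.

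## 1 Introduction

A controller for a real-time system rarely sees everything that happens. A component may fail silently, or a hidden timer may be started at a moment chosen by an attacker. The controller must then decide what to do, and when, from the timestamps of the events that it does see.

Norman, Parker and Zou [17] introduced partially observable probabilistic timed automata (POPTAs) and analysed them using digital clocks. Their model hides locations but keeps every clock observable. They point out that hidden clocks lead to a partially observable stochastic game in which the environment has control over time. They leave its theory open, and expect that the class of strategies will have to be restricted. This matches the non-probabilistic case, where synthesis is undecidable and algorithms fix the controller's resources or form in advance [5,6,18].

Some restriction is unavoidable, since unbounded reachability values cannot be approximated even without clocks [15]. In discrete time, bounding the number of steps removes the difficulty, because the game becomes finite. In dense time it does not. A controller is still a function from real timestamps to distributions over real delays, and the adversary chooses its hidden times knowing this function.

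In this paper, we solve the bounded-horizon problem without restricting the strategies. We consider *partially observable probabilistic timed games* (POPTGs), with hidden clocks, silent events and arbitrary clock constraints. The environment sees everything except the controller's private randomness and pending move. For reachability within time $T$ and $n$ transitions, we prove the following.

- The value that **randomised** controllers can guarantee is rational and computable. With $n$ in unary, its threshold problem is EXPTIME-complete (Thm. 2).
- For **deterministic** controllers, it is undecidable whether the value is $0$ or at least $1/3$, even for four clocks, $T=3$ and $n=7$ (Thm. 3).

Thus the horizon alone does not give decidability. Randomisation is needed as well.

The main step is a new finite abstraction (Thm. 1). The rules of a timed game see only integer parts and the order of fractional parts, but a controller can profit from comparing the *lengths* of intervals (Example 1). We show that a ranking of the gaps between timestamps is all the extra information that matters. The controller enforces such a ranking with a secret random sequence of marks. The environment uses Ramsey's theorem to find time scales at which the controller can exploit nothing more.

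**Related work.** The closest results on timed control are [17], for observable clocks and no adversary, and [5,6,18], for non-probabilistic systems. The undecidability results in [5,18] concern runs of unbounded length. Probabilistic timed games with full observation are studied in [10,14], and randomised delays in fully observable timed games in [8]. Randomisation is also known to add power in untimed games with partial observation [7]. To our knowledge, no earlier algorithm computes values against an adversary with hidden clocks over all controllers.

Several ideas in our proofs have precedents. Moran, Snir and Manber [16] use Ramsey's theorem to make algorithms comparison-based. Gravin, Sun and Tang [11] prove that comparison-based algorithms are optimal for online ordinal problems. Both [11] and Jakobsen, Sørensen and Conitzer [12] conceal information using random gaps at widely separated scales, as our environment does. In these works the observer does not choose numbers to be compared with the hidden ones. Here it does, the adversary reacts to them, and the order of the observed numbers is no longer enough. Rankings of gaps appear in Blass's partition theorem for perfect sets [4], and our marks form a random search tree [20]. Our lower bounds follow the encoding of tilings by a successor function [13] and of exponential-time computation by games with perfect recall [9].

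## 2 Ordinal Games

We first treat an untimed model. We use one standard fact. A finite two-player zero-sum game in extensive form, with perfect recall and rational data, has a rational value, and this value and an optimal strategy are computable in time polynomial in the size of the game tree [21].

**Definition 1 (Ordinal game).** An ordinal game $\Gamma$ has a finite set $\Lambda$ of labels and a fixed schedule of $N\ge1$ steps, each of kind E, C, P or O. Every step produces a label, and steps of kind E and C also produce a number in $[0,1)$. The *type* of a history consists of its labels and the results of all comparisons among its numbers and $0$.

- At an E-step the environment chooses a label and a number. At a C-step the controller does so.
- At a P-step the label is drawn from a rational distribution determined by the current type.
- At an O-step the current type determines the label and designates an earlier number, or $0$. The controller is shown the label and the value of that number.

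The payoff is a rational in $[0,1]$ determined by the final type.

The controller's *view* is the list of its own moves and of what it has been shown. A controller strategy $\sigma$ is a Borel function of its view and a private seed $\omega$, uniform on $[0,1]$. An environment strategy $\tau$ is a Borel function of the whole history and an independent seed. We define

$$\mathrm{val}(\Gamma)=\sup_\sigma\inf_\tau \mathbb E^{\sigma,\tau}[\text{payoff}].$$

This order of quantifiers is the one relevant to synthesis, and it cannot be exchanged. If the controller must name a positive number below a hidden positive number, the value is $0$, whereas $\inf\sup$ equals $1$.

**Example 1.** The environment chooses $0<y_1<y_2<y_3$ and a bit $\beta$, and a fair coin is tossed. On heads, the controller sees $y_1,y_3$ and must choose $x\in(y_1,y_3)$. It wins if $x<y_2$ and $\beta=1$, or if $x>y_2$ and $\beta=0$. On tails, it sees all three numbers and wins by announcing a bit other than $\beta$.

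Choosing $x$ uniformly, and announcing $1$ with probability $(y_2-y_1)/(y_3-y_1)$, guarantees $1/2$. Suppose instead that the announcement uses only the order of the numbers, so that it is $1$ with a fixed probability $q$. Taking $y_2$ close to $y_1$ and $\beta=1$ holds the controller to almost $(1-q)/2$. Taking $y_2$ close to $y_3$ and $\beta=0$ holds it to almost $q/2$. Such a controller guarantees at most $1/4$.

**Ranked games.** A *configuration* is a finite chain of abstract *points* with ends $0$ and $1$. Each point is *known* or *hidden*, and the ends are known. A *gap* is an interval between consecutive points, and a *span* is an interval between consecutive known points. Each gap has a *depth* in a finite linear order, where deeper is to be read as much shorter. Several gaps may have the same depth. The depth of a span is the least depth of its gaps. A depth is *visible* if it is the depth of some span.

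**Definition 2 (Ranked game).** The ranked game $\Gamma^\sharp$ has the same schedule as $\Gamma$. It starts from a single gap, of depth $d_0$.

- At an E-step the environment chooses a label, and either repeats a point other than $1$ or splits a gap with a new hidden point. One part, of its choice, keeps the depth of the gap. The other gets a new depth, inserted anywhere in the order above that of the gap.
- At a C-step the controller chooses a label, and either repeats a known point other than $1$ or plays a triple $(S,z,h)$. Here $S$ is a span, $z$ is an end of $S$, and $h\ge\mathrm{depth}(S)$ is visible. If $h=\mathrm{depth}(S)$, then $z$ is the left end. The first gap of $S$, counting from $z$, whose depth is at most $h$ is split by a new known point. The part nearer $z$ gets depth $h$, and the other part keeps the depth of the gap.
- The chosen points give each history a type, so P-steps, O-steps and payoffs follow the rules of $\Gamma$. At an O-step the designated point becomes known. The controller is told the label, the position of this point among the known points, and how the depths of the spans compare.

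The environment sees the whole history. The controller's view consists of its moves and what it has been told.

The game $\Gamma^\sharp$ is finite and has perfect recall. Each step has $O(|\Lambda|N^2)$ outcomes.

**Lemma 1.** *In every reachable configuration, each span has a unique gap of least depth, called its main gap. Every other gap, called minor, has a depth shared by no other gap. A visible depth remains visible.*

*Proof.* We use induction on the steps. A split by the environment adds a minor gap with a new depth. When a hidden point becomes known, one part of its span contains the old main gap. The other part consists of formerly minor gaps, whose depths are distinct. The shallowest becomes main, and its depth was not visible before.

After a move $(S,z,h)$, the new gap of depth $h$ is the main gap of the span next to $z$, since the gaps before it are deeper. No minor gap has depth $h$, because $h$ was already the depth of a main gap. The other new span contains the old main gap, or the part of it that kept its depth. ∎

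**Theorem 1.** *For every ordinal game $\Gamma$, we have $\mathrm{val}(\Gamma)=\mathrm{val}(\Gamma^\sharp)$.*

We prove this in Appx. A, by showing that each player can simulate $\Gamma^\sharp$ inside $\Gamma$ with arbitrarily small error.

**Example 2.** In the ranked version of Example 1, on heads the controller splits the main gap of the span $(y_1,y_3)$. On tails it announces $1$ exactly when $(y_2,y_3)$ is deeper than $(y_1,y_2)$. Whatever the environment has chosen, exactly one of these two moves wins.

## 3 Partially Observable Probabilistic Timed Games

We now define the timed model and translate it into an ordinal game.

**Syntax.** Clocks are real variables that grow at unit rate and can be reset [2]. A *clock constraint* is any Boolean combination of comparisons $x\bowtie c$ and $x-y\bowtie c$, where $x,y$ are clocks, ${\bowtie}\in\{<,=,>\}$ and $c\in\mathbb N$ is written in binary.

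**Definition 3 (POPTG).** A POPTG $\mathsf G$ consists of:

- finite sets $L$ of locations, $\mathcal X$ of clocks and $\mathcal O$ of observations, and an initial location;
- disjoint finite sets of controller actions and environment actions;
- for each location and action, a list of clock constraints ending in $\mathtt{true}$, each paired with a rational distribution over $2^{\mathcal X}\times L\times(\mathcal O\cup\{\bot\})$;
- for each location $l$, a clock constraint $\mathit{goal}(l)$.

An action is executed by sampling from the distribution of the first constraint that holds. The sample gives the clocks to reset, the next location and the observation, where $\bot$ means *silent*. An invariant that the environment must respect is expressed by including its negation in the goal. An observable clock is obtained by reporting its resets in the observations.

**Semantics.** Fix a *horizon* $(T,n)$ of positive integers. Play starts at time $0$ with all clocks zero, and proceeds in *phases*. As in [1], the players race to act.

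At the start of a phase, the controller secretly *proposes* an action and a time $t$ between the present and $T$, or declines, in which case $t=\infty$. The environment then chooses an action and a time $t'$ in the same way.

- If $t'\le t$ and $t'<\infty$, the environment's action is executed at time $t'$. If it is silent, the environment chooses again and the proposal stays pending. Otherwise the phase ends.
- If $t<t'$, the controller's action is executed at time $t$ and the phase ends.
- If $t=t'=\infty$, time advances to $T$ and the play stops.

The play also stops after its $n$th transition. The controller wins if some state visited, possibly during a delay, satisfies the goal of its location.

When a phase ends, the controller learns the time, the observation and whether its own action was executed. It learns nothing else. The environment sees all transitions, and learns each proposal when its phase ends. Strategies are Borel functions of this information and a private seed. We put

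$$\mathrm{val}_{T,n}(\mathsf G)=\sup_\sigma\inf_\tau \Pr{}^{\sigma,\tau}(\text{the controller wins}).$$

The value $\mathrm{val}^{\det}_{T,n}(\mathsf G)$ is defined in the same way, using only strategies $\sigma$ that ignore their seed.

**Proposition 1.** *For each POPTG $\mathsf G$ and horizon $(T,n)$, there is an ordinal game $\Gamma$ with $n(2n+3)$ steps and $\mathrm{val}(\Gamma)=\mathrm{val}_{T,n}(\mathsf G)$. Its number of labels, and the time needed to evaluate its rules, are polynomial in $|\mathsf G|$, $T$ and $n$. Each controller strategy for $\Gamma$ yields one for $\mathsf G$ with at least the same guarantee.*

*Proof.* Represent a time by putting its integer part in a label and using its fractional part as the number. Each clock value is a difference of two times. Hence the constraints that hold at transitions, and the goals met during delays, depend only on the type. They can be evaluated using any rational times of that type.

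The schedule is $((\mathrm{EP})^n\,\mathrm{C\,P\,O})^n$, with one block per phase. In the part $(\mathrm{EP})^n$, the environment and chance build a *tentative run* of the phase, as if the controller had declined. This run ends when an observation is emitted, the environment declines, or the $n$th transition of the play is made.

The C-step gives the proposal, with time $t$, and tentative transitions later than $t$ are discarded. If one was discarded, or if the environment declined and $t<\infty$, the next P-step executes the proposed action. The O-step reports what the controller learns at the end of the phase. Ill-formed moves count as declining. Unneeded steps, including all those after the play stops, have no effect.

The controller has the same information in both games when it makes a proposal, so its strategies transfer in both directions. When passing from $\mathsf G$ to $\Gamma$, we encode declining by a fixed move.

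An environment strategy for $\mathsf G$ can be run in $\Gamma$ by generating the tentative run and ignoring the discarded part. Conversely, an environment strategy for $\Gamma$ can be followed in $\mathsf G$ until the controller pre-empts it. The environment then completes the tentative run using its own seed. This gives the correct joint law, because the discarded outcomes use fresh randomness and are never shown to the controller. In both directions the winning probability is preserved. ∎

## 4 Verification and Strategy Synthesis for POPTGs

**Theorem 2.** *Let $\mathsf G$ be a POPTG and $(T,n)$ a horizon, with $T$ in binary and $n$ in unary.*

1. *The number $\mathrm{val}_{T,n}(\mathsf G)$ is rational and computable in exponential time.*
2. *For rational $\varepsilon>0$, a finite description of a randomised controller that guarantees $\mathrm{val}_{T,n}(\mathsf G)-\varepsilon$ is computable in exponential time.*
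3. *Deciding whether $\mathrm{val}_{T,n}(\mathsf G)\ge p$, for rational $p$, is EXPTIME-complete.*

*Proof.* The algorithm has four steps.

- (A) Translate $\mathsf G$ into the ordinal game $\Gamma$ of Proposition 1.
- (B) Build the tree of $\Gamma^\sharp$, which has size $(nT|\mathsf G|)^{O(n^2)}$.
- (C) Compute the value of $\Gamma^\sharp$ and an optimal strategy by [21].
- (D) Convert this strategy into the strategy $\sigma_\eta$ of Appx. A.1, choosing $\eta$ so that the bound in Lemma 3 is at most $\varepsilon$. Transfer it to $\mathsf G$.

Correctness follows from Proposition 1, Thm. 1 and Proposition 3. Hardness is Proposition 2 below. ∎

The synthesised controller consults a finite table, samples uniform real numbers and compares them with timestamps. Only the parameter $\eta$ depends on $\varepsilon$. In particular, we can decide whether some controller guarantees a probability strictly above $p$, and construct one if so. We do not decide whether the supremum itself is attained.

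**Rewards.** As in [17], rational rewards may be attached to actions, and rational reward rates to locations.

**Corollary 1.** *For a horizon as in Thm. 2, the optimal expected accumulated reward that randomised controllers can guarantee is computable to within $\varepsilon$ in exponential time, with $\varepsilon$ in binary.*

*Proof.* Let $\bar r$ bound the absolute values of the rates. Rounding all times down to multiples of $1/M$ changes the reward of a play by at most $(n+1)\bar r/M$. Choose an integer $M$ making this at most $\varepsilon$, and rescale time by $M$. The rounded reward is now a function of the type. After an affine normalisation it is the payoff of an ordinal game, and steps (A)–(C) apply. ∎

**The horizon.** If every play makes fewer than $n$ transitions by time $T$, then Thm. 2 solves ordinary time-bounded reachability. In general, the bound $n$ cannot be dropped. Without it, a controller can feed an arbitrary word to a probabilistic automaton in zero time, and approximating the value is undecidable [15].

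## 5 Hardness and Deterministic Controllers

Both reductions let the environment commit silently to an alleged error in the controller's answers. Chance then selects one part of the allegation to be tested.

We use a clock $x_0$ that is never reset, and absorbing locations *win* and *lose* with goals $\mathtt{true}$ and $\mathtt{false}$. Environment moves that are not described lead to *win*. Controller moves that are not described as winning lead to *lose*. Saying that the environment *must* act when $x=c$ means that the action requires $x=c$ and the current location has goal $x>c$.

**Proposition 2.** *Deciding whether $\mathrm{val}_{2,n}(\mathsf G)\ge1/4$, with $n$ in unary, is EXPTIME-hard.*

*Proof.* Take a deterministic machine for an EXPTIME-complete language. Its computation on a given input is a $2^k\times2^k$ table, with $k$ polynomial in the input length. We take the tape to be cyclic, so that each entry after the first row is determined by three entries in the preceding row. One designated cell indicates acceptance.

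An *error* is a list of pairs (cell, symbol) of one of three forms: a wrong symbol in the first row, a non-accepting symbol in the designated cell, or four entries that violate the local rule.

At time $1$, the environment must write the binary code of an error. It uses one silent transition and one fresh clock $x$ per bit, resetting $x$ or not. The bit can then be read by the constraint $x_0-x=1$. A further silent transition checks, with a constraint of polynomial size, that the code is an error, and draws $j\in\{1,2,3,4\}$ uniformly. If the list has fewer than $j$ pairs, play moves to *lose*. Otherwise, still at time $1$, the environment must emit the address of the $j$th cell, bit by bit. The controller wins by naming a symbol other than the $j$th symbol. Polynomially many transitions suffice.

If the machine accepts, the controller answers according to the true table. Every error contains a false pair, so it wins with probability at least $1/4$.

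Conversely, suppose the value is at least $1/4$. The controller sees only an address, so a strategy gives a distribution $q_e$ of answers for each cell $e$. We may replace a failure to answer by an arbitrary answer. Taking a limit point over nearly optimal strategies, we obtain distributions with

$$\sum_j\bigl(1-q_{e_j}(s_j)\bigr)\ge1\qquad\text{for every error }((e_j,s_j))_j.$$

These inequalities make $q_e$ the point mass at the true symbol for each cell of the first row. By induction, the same holds in every row. They also give probability $0$ to each non-accepting symbol in the designated cell. Hence the machine accepts. ∎

**Theorem 3.** *For POPTGs $\mathsf G$ with four clocks, no algorithm distinguishes $\mathrm{val}^{\det}_{3,7}(\mathsf G)=0$ from $\mathrm{val}^{\det}_{3,7}(\mathsf G)\ge1/3$.*

*Proof.* Given a finite set of tiles and the pairs allowed to be adjacent horizontally and vertically, it is undecidable whether the plane can be tiled [3]. By compactness, this is equivalent to tiling $\mathbb N^2$.

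The environment first resets clocks $x_1,x_2,x_3$ silently, once each and in any order, at times $a,b,c\in(0,1)$ respectively. Until it has done so, the goal is $x_0\ge1$. At time $1$ it must choose a direction and a pair $(s,s')$ of tiles forbidden in that direction. This transition is silent and selects one of three tests uniformly.

1. The environment must emit *next* at time $1+a$. The controller wins by performing the action *reply* when $2<x_0<3$ and $x_3\ne2$, that is, at a time in $(2,3)$ other than $2+c$.
2. Let $(u,w)=(a,b)$ for the horizontal direction and $(u,w)=(b,a)$ for the vertical one. The environment must emit *column* at time $1+u$ and *row* at time $2+w$. The controller then wins by naming a tile other than $s$.
3. This is test 2 with $c$ in place of $a$ and $s'$ in place of $s$.

The emission times are enforced by constraints $x_i=1$ and $x_i=2$. The outcome is settled within seven transitions and three time units.

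Suppose a tiling exists. On seeing *next* at time $1+u$, the controller replies at time $2+u/2$. On seeing *column* at $1+u$ and *row* at $2+w$, it names the tile at $(\lfloor\log_2(1/u)\rfloor,\lfloor\log_2(1/w)\rfloor)$. Otherwise it declines. If $c\ne a/2$, it wins test 1. If $c=a/2$, its answers in tests 2 and 3 are adjacent in the tiling, so it wins at least one of these tests. The value is therefore at least $1/3$.

Suppose no tiling exists, and fix a deterministic controller. Let $2+f(u)$ be the time of its reply after *next* at $1+u$. Let $g(u,w)$ be the tile it names after *column* at $1+u$ and *row* at $2+w$. Where it acts prematurely or gives no answer of the required form, it loses that test, and we define $f(u)\in(0,1)$ or $g(u,w)$ arbitrarily.

The map $(i,j)\mapsto g(f^i(1/2),f^j(1/2))$ is not a tiling. So there are $a$, $b$ and $c=f(a)$ such that $(g(a,b),g(c,b))$ is forbidden horizontally or $(g(b,a),g(b,c))$ is forbidden vertically. The environment chooses these times and this pair, and the controller loses all three tests. ∎

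## 6 Conclusions

Over a bounded horizon, and against a fully informed environment, unobservable clocks can be handled exactly without restricting randomised controllers. Restricting them to be deterministic makes the same problem undecidable.

Our controllers read timestamps exactly, and we have not implemented the algorithm. Open questions include the value when the environment also has partial observation, the value when it commits to its strategy first, and whether attainment of the optimum is decidable.

## A Proof of Thm. 1

Fix an ordinal game $\Gamma$ with $N$ steps. We call plays, moves and views *real* if they belong to $\Gamma$, and *ranked* if they belong to $\Gamma^\sharp$.

### A.1 The Controller's Simulation

Fix $\eta\in(0,1)$ and an optimal controller strategy $\sigma^\sharp$ for $\Gamma^\sharp$, regarded as a lottery over deterministic strategies.

**Marks.** A *mark* has a position, an integer depth and a radius. The controller keeps a secret collection of marks. Initially, for each $j\ge1$, there is one of depth $j$ and radius $\eta2^{-j}$. Their positions are independent and uniform on $(0,1)$, and so are almost surely distinct and dense.

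The *points* of a real history are $0$, $1$ and the numbers played. A point is known if it is an end, or has been played by or shown to the controller. Define the depth of an interval between points as the least depth of a mark inside it. This gives the history a configuration. The controller can compute the depths of its spans without knowing the hidden points.

**The strategy $\sigma_\eta$.** The controller computes its ranked view in this way and consults $\sigma^\sharp$. It copies labels and repetitions. To carry out $(S,z,h)$, it finds the mark $\mu$ nearest to $z$ among those in $S$ of depth at most $h$, and plays the position $x$ of $\mu$.

Let $\rho$ be the radius of $\mu$. The controller deletes $\mu$, draws fresh uniform $U,U'\in(0,1)$, and creates two marks of radius $\eta\rho$:

- a *near* mark of depth $h$, at distance $\rho U$ from $x$ on the side of $z$;
- a *far* mark with the depth of $\mu$, at distance $\rho U'$ from $x$ on the other side.

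If these instructions ever fail to apply, it plays a fixed move from then on.

A *collision* occurs if, initially or after some step, the distance from an existing mark to a point is at most the radius of that mark.

**Lemma 2.** *Before the first collision, the configurations of the real play evolve by the rules of $\Gamma^\sharp$, and the controller's moves are those chosen by $\sigma^\sharp$.*

*Proof.* We maintain the following invariant. Each gap contains a unique mark of least depth, its *leader*, and a mark that is not a leader shares its depth with no other mark. This holds initially, and only new points can affect it.

Suppose the environment splits a gap. The part containing the leader keeps its depth. The other part contains only marks that were not leaders, so it has a unique shallowest mark. The depth of this mark exceeds that of the old gap and differs from that of every other gap. This is a legal ranked move, and the invariant persists.

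Suppose the controller carries out $(S,z,h)$ using $\mu$, which lies in the gap $G$. All marks between $z$ and $\mu$ are deeper than $h$. Hence $G$ is the first gap from $z$ of depth at most $h$. As there has been no collision, both new marks lie in $G$.

The near mark becomes the leader of the near part of $G$, which thus has depth $h$. Since $h$ was already the depth of a leader, no non-leader has this depth. If $\mu$ was the leader of $G$, the far mark is the leader of the far part. Otherwise, the leader of $G$ is shallower than $\mu$, so it lies beyond $\mu$ and leads the far part. In this case the far mark inherits the unshared depth of $\mu$, which differs from $h$. In both cases the far part keeps the depth of $G$ and the invariant persists. ∎

**Lemma 3.** *Let $K=(N+2)^{N+1}$. Against any environment strategy, a collision has probability at most $2K(2N+1)\eta$.*

*Proof.* Consider one mark $\mu$. It is either the $j$th initial mark, or the near or far mark created at a specified step. Fix all randomness except the single uniform variable that positions $\mu$. This includes the environment's seed, the lottery $\sigma^\sharp$, and uniform variables used to resolve the P-steps. For a created mark, it fixes the play up to the creation of $\mu$, and hence its radius and the interval from which its position is drawn.

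Follow the play until just before $\mu$ is selected, or up to and including the first collision, whichever comes first. During this time, the position of $\mu$ affects the play only through the sequence of gaps that contain it. Indeed, depths of intervals depend on $\mu$ only in this way. When the controller selects another mark, it selects the nearest eligible one among the others. The environment's moves and the rules of $\Gamma$ do not refer to marks.

At each stage there are at most $N+1$ gaps. Thus, as the position of $\mu$ varies, all points arising in this part of the play belong to one fixed set of size at most

$$2+\sum_{i=1}^N(N+1)^i\le K.$$

If $\mu$ takes part in the first collision, it lies within its radius of this set. This has probability at most $2K\eta2^{-j}$ for the $j$th initial mark. A created mark has radius $\eta\rho$ and is uniform on an interval of length $\rho$, so the probability is at most $2K\eta$. Summing over the initial marks and the at most $2N$ created marks gives the bound. ∎

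**Proposition 3.** *The strategy $\sigma_\eta$ guarantees $\mathrm{val}(\Gamma^\sharp)-2K(2N+1)\eta$.*

*Proof.* Fix a real environment strategy $\tau$. Let $\xi$ consist of its seed and all the variables that position marks.

Given $\xi$, a ranked history can be replayed in $\Gamma$. We take the controller's ranked moves and the P-labels from that history, carry out the moves using marks, and let $\tau$ play the E-steps. Define a deterministic ranked strategy $\tau^\sharp_\xi$ as follows. If the replay reproduces the ranked history, and there is no collision up to and including the next move of $\tau$, play the ranked move that this move induces. Otherwise play a fixed legal move.

Since $\xi$ is independent of the lottery $\sigma^\sharp$ and of chance, the expected payoff of $\sigma^\sharp$ against $\tau^\sharp_\xi$ is at least $\mathrm{val}(\Gamma^\sharp)$. Run this ranked play and the real play with the same random choices. By Lemma 2, they have the same type unless a collision occurs. Lemma 3 completes the proof. ∎

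### A.2 The Environment's Simulation

Fix any real controller strategy $\sigma$, extended to all sequences that have the format of a view. We extract a ranked strategy from $\sigma$, take a best response to it, and imitate that response in $\Gamma$. Let $0<\theta\le1/(8N)$. Constants in $O(\theta)$ depend only on $\Gamma$.

**Calibrations.** A *calibration* of depths $d_0<\dots<d_k$ is a sequence of positive integers

$$c_0<a_1<b_1<c_1<\dots<a_k<b_k<c_k.$$

Put $a_0=0$, and write $a(d_i)=a_i$, and likewise for $b$ and $c$. The *window* of $d$ is

$$W(d)=[\theta^{c(d)},\theta^{a(d)}].$$

Every number in a deeper window is at most $\theta^{c(d)+1}$. For $d\ne d_0$, a *standard length* of depth $d$ is a random variable uniform on $[\theta^{b(d)},2\theta^{b(d)}]\subseteq W(d)$. The depth $d_0$ is always visible and never belongs to a minor gap.

Translating a uniform distribution gives the following estimate.

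> (∗) Let $\ell$ be a standard length of depth $d$, independent of $Z$, and let $|s(Z)|\le N\theta^{c(d)+1}$. Then $(Z,\ell+s(Z))$ and $(Z,\ell)$ are at total variation distance at most $N\theta$.

**Realising a move.** Suppose that the known points have real values in the correct order and that the visible depths are calibrated. A real move with number $x$ *realises* at most one ranked move, which has the same label and is determined as follows.

If $x$ is the value of a known point, it realises the repetition of that point. Otherwise $x$ lies in a span $S$, at distance $\delta>0$ from its nearer end $z$ (the left end in case of a tie). If $\delta\in W(h)$ for a visible $h\ge\mathrm{depth}(S)$, it realises $(S,z,h)$, with $z$ replaced by the left end when $h=\mathrm{depth}(S)$. In all other cases it realises nothing.

**Rehearsals.** Let $v$ be a ranked view and $\kappa$ a calibration of its visible depths. The *rehearsal* of $v$ draws the seed $\omega$ and builds a real view by going through $v$ in order.

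- For an observation of an already known point, show $\sigma$ the label and the value of that point.
- For an observation of a new point, one part of its span gets a newly visible depth $d$, by the proof of Lemma 1. Let $z$ be the end of the span next to that part. Place the new point at a fresh standard length of depth $d$ from $z$, on the appropriate side and modulo $1$. Show $\sigma$ the label and this value.
- For a move $m$, ask $\sigma$ for its real move and append it to the view. If $m$ creates a point, give that point the value chosen by $\sigma$.

The rehearsal *succeeds* if each real move realises the corresponding move of $v$, using the depths visible at that stage. Let $R(v,\kappa)$ be the probability of success. The rehearsal continues after a failure, so the law of the real view depends only on the entries $b_i$ of $\kappa$.

While a rehearsal succeeds, the known points are correctly ordered, and every span $S$ of depth $d$ satisfies

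$$\tfrac78\,\theta^{c(d)}\le|S|\le\theta^{a(d)}.\tag{1}$$

To see this, use induction on the steps. The initial span has length in $W(d_0)$. A move with $h=\mathrm{depth}(S)$ produces two spans with lengths in $W(h)$. Any other split of a span of depth $d$ produces a deeper span, with length in its own window, and shortens the old span by at most $\theta^{c(d)+1}$. There are at most $N$ such shortenings, and $N\theta\le1/8$.

**Lemma 4.** *There are an infinite set $H$ of positive integers and a function $r_\theta$ from ranked views to $[0,1]$ such that $|R(v,\kappa)-r_\theta(v)|\le\theta$ whenever the entries of $\kappa$ lie in $H$. Up to errors $O(\theta)$,*

$$r_\theta(\emptyset)=1,\qquad r_\theta(vo)=r_\theta(v),\qquad \sum_m r_\theta(vm)=r_\theta(v).\tag{2}$$

*Here $o$ is any observation that can follow $v$, and the last equation applies when $v$ is followed by a move.*

*Proof.* Ramsey's theorem [19] states that a finite colouring of the $j$-element subsets of an infinite set is constant on the $j$-element subsets of some infinite subset. For a view with $k+1$ visible depths, a calibration is a set of $3k+1$ integers. Colour it by $\lfloor R(v,\kappa)/\theta\rfloor$. Applying the theorem to the finitely many views in turn gives $H$ and $r_\theta$.

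The first two equations hold because the empty rehearsal succeeds and an observation adds no condition for success.

For the third, note that $v$ and $vm$ have the same visible depths. It suffices to find one $\kappa$ in $H$ such that the probability that the rehearsal of $v$ succeeds, but the next real move realises nothing, is $O(\theta)$.

Let $\delta$ be the distance from the number in that move to the set of values of known points. By (1), after a successful rehearsal $\delta$ cannot lie in a window shallower than the span concerned. The move therefore realises a ranked move unless

$$\delta\in(0,\theta^{c_k})\ \cup\ \bigcup_{0\le i<k}(\theta^{a_{i+1}},\theta^{c_i}).\tag{3}$$

Put $b_0=0$. Choose $b_1<\dots<b_k$ in $H$, with at least $2\lceil1/\theta\rceil$ elements of $H$ strictly between each $b_i$ and $b_{i+1}$. This fixes the law of $\delta$.

For each $i<k$, group these elements into consecutive pairs $c<a$. The intervals $(\theta^a,\theta^c)$ are disjoint, so one of them contains $\delta$ with probability at most $\theta$. Use that pair as $(c_i,a_{i+1})$. Finally, choose $c_k\in H$ above $b_k$ so large that $\Pr(0<\delta<\theta^{c_k})\le\theta$. Then (3) has probability at most $(k+1)\theta$. ∎

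Choose a sequence $\theta\to0$ along which $r_\theta$ converges to some $r$. Then $r$ satisfies (2) exactly. It defines a ranked controller strategy, which plays $m$ after $v$ with probability $r(vm)/r(v)$ whenever $r(v)>0$.

Let $\tau^\sharp$ be a deterministic best response to this strategy, and let $\Pi$ be the set of complete ranked plays consistent with $\tau^\sharp$. For $\pi\in\Pi$, write $p(\pi)$ for the product of its P-step probabilities, $v(\pi)$ for its view and $u(\pi)$ for its payoff. Then

$$\sum_{\pi\in\Pi}p(\pi)\,r(v(\pi))=1,\qquad \sum_{\pi\in\Pi}p(\pi)\,r(v(\pi))\,u(\pi)\le\mathrm{val}(\Gamma^\sharp).\tag{4}$$

**The strategy $\tau_\theta$.** The real environment maintains a ranked history, the *shadow*, together with a calibration of all its depths.

It groups the first $3\cdot2^N$ elements of $H$ into consecutive triples, numbered $0,\dots,2^N-1$. Depth $d_0$ has number $0$ and uses the last entry of that triple. A new depth uses the triple whose number is the average of the numbers of its two neighbours in the order, with $2^N$ standing for a missing upper neighbour. There are at most $N$ insertions, so these averages are integers.

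At an E-step, $\tau_\theta$ follows $\tau^\sharp$, copying labels and repetitions. If the ranked move gives a new depth $d$ to the part of a gap next to its end $y$, then $\tau_\theta$ plays at a fresh standard length of depth $d$ from $y$, towards the other end and modulo $1$. At P- and O-steps the shadow follows the real play. At a C-step it is extended by the ranked move that is realised.

If no move is realised, or if the real numbers cease to be ordered as in the shadow, the shadow is abandoned and $\tau_\theta$ plays a fixed move from then on.

**Lemma 5.** *For each $\pi\in\Pi$, the probability under $\sigma$ and $\tau_\theta$ that the shadow is completed and equals $\pi$ is $p(\pi)\,r_\theta(v(\pi))+O(\theta)$.*

*Proof.* The play $\pi$ fixes the calibration. Let $\pi_j$ be its prefix of length $j$. A *state* consists of the seed $\omega$, the controller's real view and the values of all points. We compare two subprobability measures on states.

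- To obtain $\nu_j$, run $j$ steps of the real game with the P-labels forced to be those of $\pi$. Keep the outcome if the shadow is $\pi_j$ and has not been abandoned.
- To obtain $\iota_j$, rehearse $v(\pi_j)$ and keep the outcome if it succeeds. Then give each minor gap of $\pi_j$ an independent standard length of its depth. Each main gap takes the remaining length of its span.

By (1), under $\iota_j$ every gap of depth $d$ has length at least $\frac34\theta^{c(d)}$, so all points are correctly ordered.

P-step probabilities depend only on the type. Hence the probability in the lemma is $p(\pi)$ times the mass of $\nu_N$. The mass of $\iota_N$ is within $\theta$ of $r_\theta(v(\pi))$, by Lemma 4.

We have $\nu_0=\iota_0$ and $\nu_{j+1}=\nu_jQ_j$, where the substochastic kernel $Q_j$ performs one real step and keeps the result if the shadow follows $\pi$. Such kernels do not increase the total variation norm. It therefore suffices to prove

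$$\|\iota_jQ_j-\iota_{j+1}\|=O(\theta).$$

The two measures are equal for P-steps, repetitions and observations of known points. Three cases remain.

*The environment splits a gap $G$.* The new standard length is shorter than $G$, so the new point lies in $G$. If $G$ is main, the measures are equal. If $G$ is minor, the part that keeps its depth is shortened by an independent standard length of greater depth. By (∗), this changes the joint law by $O(\theta)$.

*A hidden point is shown.* Consider the part of its span that does not contain the main gap. It consists of minor gaps. Its length is $\ell+s$, where $\ell$ is the length of the shallowest of them, of depth $d$, and $s\le N\theta^{c(d)+1}$ is the total length of the others. By (∗), up to an error $O(\theta)$, this sum is a standard length of depth $d$, independent of $\omega$, the earlier view and all other minor lengths. This is how the rehearsal places the new point. The shallowest gap becomes main and takes the remaining length, as required by $\iota_{j+1}$.

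*The controller plays $(S,z,h)$.* Its real move is a function of $\omega$ and its view. The test that it realises the required move is the same as in the rehearsal. Suppose that the test is passed, with number $x$.

If $h=\mathrm{depth}(S)$, then $x$ is at distance at least $\theta^{c(h)}$ from both ends of $S$. The minor gaps of $S$ have total length at most $\theta^{c(h)}/8$. So $x$ lies inside the main gap, no minor length changes, and the measures are equal.

If $h>\mathrm{depth}(S)$, then $\delta=|x-z|\in W(h)$. Let $G$ be the first gap from $z$ of depth at most $h$. The gaps before $G$ are minor and deeper than $h$, so their total length $s$ satisfies $s\le\theta^{c(h)}/8<\delta$. The depth $d$ of $G$ is strictly less than $h$. Indeed, either $G$ is the main gap of $S$, or it is minor and its depth is not visible, by Lemma 1. Hence

$$\delta\le\theta^{c(d)+1}<|G|,$$

and $x$ lies inside $G$, as the ranked move requires. The near part of $G$ becomes a main gap. If $G$ was main, no minor length changes and the measures are equal. If $G$ was minor, its length decreases by $\delta-s\le\theta^{c(d)+1}$. This amount depends only on $\omega$, the view and the other minor lengths, so (∗) applies. ∎

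**Proof (of Thm. 1).** Letting $\eta\to0$ in Proposition 3 gives $\mathrm{val}(\Gamma)\ge\mathrm{val}(\Gamma^\sharp)$.

For the converse, take any $\sigma$ and let $\theta\to0$ along the chosen sequence. By Lemma 5 and the first part of (4), the probability that the shadow is abandoned tends to $0$. When it is not abandoned, the real play has the same type, and so the same payoff, as its shadow. Therefore

$$\inf_\tau\mathbb E^{\sigma,\tau}[\text{payoff}]\le\lim_\theta\mathbb E^{\sigma,\tau_\theta}[\text{payoff}]=\sum_{\pi\in\Pi}p(\pi)\,r(v(\pi))\,u(\pi)\le\mathrm{val}(\Gamma^\sharp).$$

Since $\sigma$ was arbitrary, $\mathrm{val}(\Gamma)\le\mathrm{val}(\Gamma^\sharp)$. ∎
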